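# Optimal Coresets for Multivariate Conditional Transformation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate conditional transformation models (MCTMs) are flexible density estimators that are expensive to fit on large data. For $J$ outcomes, $d$ basis functions and a likelihood bound $c$, Ding et al. (2026) gave a coreset of $O(J^2d^2c^6\ln^3(cdJ)/\varepsilon^2)$ loss terms plus all vertices of a convex hull. It is valid where the derivatives of the transformations exceed a margin $\eta$. We show that $O(Jd(J+L\ln L)/\varepsilon^2)$ terms suffice, where $L=1+\ln(c/\eta)$, and that the guarantee needs no hull points. We prove a matching lower bound for $d\ge CL\ln L/\varepsilon^2$. For Bernstein polynomials with increasing coefficients, we remove $c$ and $\eta$ altogether. There, a deterministic coreset of size logarithmic in $1/\varepsilon$ approximates the log-likelihood on the entire parameter space.

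## 1 INTRODUCTION

Fitting a flexible multivariate distribution takes many passes over the data. A *coreset* reduces this cost by replacing the data with a small weighted subset that has almost the same loss for every parameter.

Ding et al. (2026) constructed the first coresets for MCTMs. Their result has three limitations. Its sample size exceeds their $\Omega(J^2d)$ lower bound by a factor of more than $dc^6/\varepsilon^2$. Its convex hull may contain every input point, and approximate hulls have size exponential in $d$ in the worst case. Finally, it covers only a shifted parameter domain. This paper addresses all three.

### 1.1 Brief Introduction to MCTMs

An MCTM (Klein et al., 2022) maps observations $y_1,\dots,y_n\in\mathbb R^J$ to standard normal vectors. Coordinate $j$ passes through an increasing function $h_j(y)=\langle\vartheta_j,a_j(y)\rangle$, where $a_j$ collects $d$ basis functions. A unit lower triangular matrix $\lambda$ then mixes the coordinates. Write $a_{ij}=a_j(y_{ij})$, $a'_{ij}=a_j'(y_{ij})$, $\theta=(\vartheta,\lambda)$ and
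$$z_{ij}=\sum_{k\le j}\lambda_{jk}\langle\vartheta_k,a_{ik}\rangle,\qquad u_{ij}=\langle\vartheta_j,a'_{ij}\rangle .$$
The negative log-likelihood is
$$f(\theta)=\sum_{i=1}^n\sum_{j=1}^J\left(\tfrac12z_{ij}^2-\ln u_{ij}\right).$$
We call an index $i$ an *observation* and a pair $(i,j)$ a *term*. Our upper bounds select whole observations, each of which counts as $J$ terms. Our lower bounds hold even if terms are selected and weighted individually.

### 1.2 Our Goals and Contributions

Our goal is to determine how large a coreset for an MCTM must be. The table counts terms, with $L=1+\ln(c/\eta)$.

| | Upper bound | Lower bound |
|---|---|---|
| Ding et al. (2026) | $O(J^2d^2c^6\ln^3(cdJ)/\varepsilon^2)$ plus hull | $\Omega(J^2d)$ |
| This paper | $O(Jd(J+L\ln L)/\varepsilon^2)$ | $\Omega(Jd(J+L\ln L)/\varepsilon^2)$ for large $d$ |

1. **A smaller coreset under weaker assumptions** (Theorem 2.6). The size is linear in $d$ and nearly logarithmic in $c$, with no hull. At the margin chosen by Ding et al., we improve their size bound for every $\varepsilon$ (Corollary 2.7).
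2. **Matching lower bounds** (Theorem 2.10). Every factor in our bound is necessary for large $d$, including $\ln L$.
3. **No domain shift for Bernstein polynomials** (Theorem 3.2). For data bounded away from the ends of the Bernstein interval, $O(\min\{Jd/\varepsilon^2,\ J^2d^2+Jd\ln(1/\varepsilon)\})$ observations suffice. No bound on the likelihood is assumed.

### 1.3 Related Work

**Coresets for likelihoods.** The closest result is Theorem 2.4 of Ding et al. (2026), and we know of no later improvement. We keep their split of the loss into three parts. Their shifted domain and hull come from work on Poisson regression by Lie and Munteanu (2024), who also use points on a circle for lower bounds. Near-linear sparsifiers for generalized linear models (Jambulapati et al., 2024) and linear-size $\ell_1$ sparsifiers (Reis and Rothvoss, 2026) do not cover logarithmic singularities. Section 3 builds on polynomial surrogates for likelihoods (Huggins et al., 2017), Carathéodory coresets (Maalouf et al., 2019), and the expansion of a logarithm in a zero-free region (Barvinok, 2016).

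**Spectral sparsification.** Batson et al. (2012) constructed linear-size sparsifiers of quadratic forms. Our sampler is a variant of the randomized barrier method of Lee and Sun (2015), with the potential of Allen-Zhu et al. (2015); see also Chkifa and Dolbeault (2023). We do not claim that method as new. What we add is a coupling showing that such an adaptive sampler also inherits the guarantee of Li et al. (2001) for uniform sampling. Sparsification under exact linear constraints is treated by Lau et al. (2025) and Friedland (2026).

**Lower bounds.** Our bound for the squared part is an analogue of those for graph sparsifiers (Carlson et al., 2019). The factor $\ln L$ arises much as in the extractor bounds of Radhakrishnan and Ta-Shma (2000).

## 2 MCTM CORESET CONSTRUCTION

In this section $a_{ij},a'_{ij}\in\mathbb R^d$ are arbitrary. We fix $c\ge1$ and $0<\eta\le1/2$, and put
$$\gamma=\sqrt e\,c,\qquad L=1+\ln(c/\eta).$$
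The letter $C$ denotes a sufficiently large absolute constant. All proofs are in Appendix A, and the cited tools are stated in Appendix B. Running times refer to real arithmetic with logarithms and univariate root finding as primitives.

We use the normalization of Ding et al.:
$$\ell_{ij}=\tfrac12z_{ij}^2-\ln u_{ij}+\ln c+1,\qquad F=\sum_{i,j}\ell_{ij},\qquad F^w=\sum_{i,j}w_{ij}\ell_{ij}.$$
A superscript $w$ always denotes the weighted sum. Nonnegative weights are an *$\varepsilon$-coreset* on a domain if $|F^w-F|\le\varepsilon F$ throughout it. In our constructions $w_{ij}=w_i$ and $\sum_iw_i=n$, so $F^w-F=f^w-f$.

Ding et al. work on $D(\eta)=\{\theta: u_{ij}>\eta\text{ for all }i,j\}$. They assume that $g_{ij}=u_{ij}e^{-z_{ij}^2/2}$ is at most $c$ for all parameters, and their proof applies this to all rescalings of $\vartheta$. We make no assumption on the data and work on
$$D(\eta,c)=\{\theta:\ \eta<u_{ij}\le\gamma\max\{1,|z_{ij}|\}\text{ for all }i,j\}.$$
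Part (a) of the next lemma shows that this domain contains every parameter their theorem covers. It also contains every $\theta$ with $\eta<u_{ij}\le c$ for all $i,j$, whatever $\lambda$ is.

With $\ln_+=\max\{\ln,0\}$, we have $F=F_1-F_2+F_3+nJ/2$, where
$$F_1=\tfrac12\sum_{i,j}z_{ij}^2,\qquad F_2=\sum_{i,j}\ln_+(u_{ij}/\gamma),\qquad F_3=\sum_{i,j}\ln_+(\gamma/u_{ij}).$$

**Lemma 2.1.**

(a) *If $\theta\in D(\eta)$ and all $g_{ij}\le c$ at $(t\vartheta,\lambda)$ for every $t>0$, then $\theta\in D(\eta,c)$.*

(b) *On $D(0,c)$ we have $F_2\le F_1/2$ and $F\ge(F_1+nJ)/2+F_3$.*

(c) *Suppose all $a_{ij}$ and $a'_{ij}$ have first coordinate $1$. If $\theta\in D(0,c)$ and $\eta\max_j|\sum_k\lambda_{jk}|\le\varepsilon\le1$, then some $\theta'\in D(\eta)$ has $F(\theta')\le(1+2\varepsilon)F(\theta)$.*

Part (c) is the domain shift of Ding et al., with its dependence on $\lambda$ made explicit. It does not involve the coreset.

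**1) Squared Part.** Each $z_{ij}$ is a linear form in $b_i=(1,a_{i1},\dots,a_{iJ})\in\mathbb R^{Jd+1}$. Hence $F_1$ and the total weight are preserved within $1\pm\varepsilon$ whenever
$$(1-\varepsilon)\sum_ib_ib_i^T\preceq\sum_iw_ib_ib_i^T\preceq(1+\varepsilon)\sum_ib_ib_i^T.\tag{P1}$$
Independent sampling loses a logarithmic factor here, so we sample adaptively.

Let $v_1,\dots,v_n\in\mathbb R^r$ be the rows of an orthonormal basis for the column space of the matrix with rows $b_i$. Then $r\le Jd+1$ and $\sum_iv_iv_i^T=I$. For a sample size $T$ and a symmetric matrix $X$, define
$$\Psi(X)=\min_{s>\lambda_{\max}(X)}\left\{s+4T\operatorname{tr}(sI-X)^{-1}\right\}.$$
Let $R(X)=(sI-X)^{-1}$ at the unique minimizer $s$.

> **Algorithm 1.** Start with $w=0$ and $X=0$. Repeat $T$ times:
>
> 1. Compute $R_\pm=R(\pm X)$ and
> $$p_i=\frac1{2n}+\frac{v_i^TR_+v_i}{4\operatorname{tr}R_+}+\frac{v_i^TR_-v_i}{4\operatorname{tr}R_-}.$$
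> 2. Draw one index $i$ from the distribution $p$.
> 3. Add $1/(Tp_i)$ to $w_i$, and add $v_iv_i^T/p_i-I$ to $X$.

**Lemma 2.2.** *If $0<\varepsilon\le1$ and $T\ge34^2(Jd+1)/\varepsilon^2$, then Algorithm 1 satisfies (P1) with probability at least $1/2$.*

**2) Positive Logarithmic Part.** The level sets of $u_{ij}$ are halfspaces. Let $\mathcal H_j$ consist of the sets $\{i:\langle x,a'_{ij}\rangle>s\}$ with $x\in\mathbb R^d$ and $s\in\mathbb R$. This family has VC dimension at most $d+1$. Writing $w(H)=\sum_{i\in H}w_i$, we require
$$\big|w(H)-|H|\big|\le\varepsilon\,(|H|+n/L)\qquad\text{for all }H\in\mathcal H_1\cup\dots\cup\mathcal H_J.\tag{P2}$$
The draws of Algorithm 1 are dependent. However, randomly discarding some of them leaves an exactly independent uniform sample, and this is enough for (P2).

**Lemma 2.3.** *Let $0<\varepsilon,\delta\le1/2$. Consider $T$ draws from adaptively chosen distributions that all satisfy $p_i\ge1/(2n)$, where drawing $i$ adds $1/(Tp_i)$ to $w_i$. If $T\ge CL(d\ln L+\ln(J/\delta))/\varepsilon^2$, then (P2) holds with probability at least $1-\delta$.*

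The summands of $F_2$ are unbounded. We control the levels up to $L$ by (P2) and the higher levels by (P1).

**Lemma 2.4.** *If (P1) and (P2) hold with $\varepsilon\le1$, then $|F_2^w-F_2|\le\varepsilon(F_2+nJ)+\eta F_1/7$ on $D(\eta,c)$.*

**3) Negative Logarithmic Part.** Here the summands are at most $L$, so (P2) alone suffices.

**Lemma 2.5.** *If (P2) holds, then $|F_3^w-F_3|\le\varepsilon(F_3+nJ)$ on $D(\eta,c)$.*

**Main Result.** Lemma 2.1(b) lets us charge all three errors to $F$ without losing any factor that depends on $c$.

**Theorem 2.6.** *Let $c\ge1$, $0<\eta\le\varepsilon\le1/2$ and $0<\delta\le1/2$. For every dataset, one can compute in expected polynomial time weights on*
$$O\!\left(\frac{Jd+dL\ln L+L\ln(1/\delta)}{\varepsilon^2}\right)$$
*observations that form an $\varepsilon$-coreset on $D(\eta,c)$ with probability at least $1-\delta$. In particular, $O(Jd(J+L\ln L)/\varepsilon^2)$ terms suffice.*

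Ding et al. choose $\eta=\varepsilon/(2J\ln c)$, so $L$ contains a summand $\ln(1/\varepsilon)$. For the comparison with their bound, this matters only if $\varepsilon$ is exponentially small in $d$. A separate existence argument handles that range.

**Corollary 2.7.** *For every $0<\varepsilon\le1/2$ and $\eta\ge\varepsilon/(2J\ln(ec))$, every dataset has an $\varepsilon$-coreset on $D(\eta,c)$ with $O((J^2d+Jd^2\ln^2(2cdJ))/\varepsilon^2)$ terms.*

**Lower Bounds.** We give one instance for each summand of our bound. The parameters used in both proofs also satisfy the stronger hypothesis of Lemma 2.1(a), so the hardness does not come from enlarging the domain.

**Lemma 2.8.** *Let $J\ge8$, $d\ge2$ and $0<\varepsilon\le1/2$. For some dataset with Bernstein basis functions, every $\varepsilon$-coreset on $D(\eta,c)$ has $\Omega(J\min\{Jd/\varepsilon^2,J^2d^2\})$ terms.*

**Lemma 2.9.** *Let $0<\eta\le\varepsilon\le1/C$ and $d\ge CL\ln L/\varepsilon^2$. For every $J$ there is a dataset for which every $\varepsilon$-coreset on $D(\eta,c)$ has $\Omega(JdL\ln L/\varepsilon^2)$ terms. This holds even if $\lambda$ is fixed to the identity.*

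For $J<8$ the second bound already has order $Jd(J+L\ln L)/\varepsilon^2$. For $J\ge8$ the larger of the two bounds does. Together with Theorem 2.6, this gives the following.

**Theorem 2.10.** *Under the conditions of Lemma 2.9, the worst-case size of a smallest $\varepsilon$-coreset on $D(\eta,c)$ is $\Theta(d(J+L\ln L)/\varepsilon^2)$ observations, and $J$ times as many terms.*

## 3 CORESETS FOR BERNSTEIN POLYNOMIALS

By Lemma 2.9, the dependence on the margin is unavoidable for arbitrary features. It can be avoided for the Bernstein basis used by Klein et al. and Ding et al.

Rescale the data to $[0,1]^J$, let $d\ge2$, and write
$$h_j(y)=\sum_{k=0}^{d-1}\vartheta_{jk}\binom{d-1}{k}y^k(1-y)^{d-1-k}.$$
The usual linear constraints for monotonicity define the parameter space
$$\Theta_\uparrow=\{(\vartheta,\lambda):\vartheta_{j0}<\dots<\vartheta_{j,d-1}\text{ for all }j\}.$$
It does not depend on the data, and it allows arbitrarily small and large derivatives. Our bounds depend on the data only through
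$$\kappa=\max\Big(\{1\}\cup\Big\{\Big|\ln\frac{y_{ij}}{1-y_{ij}}\Big|:0<y_{ij}<1\Big\}\Big).$$
For example, $\kappa<5$ if the data lie in $[0.01,0.99]$, and $\kappa\le b$ for $b$-bit fixed-point data.

The key fact is that a few linear equations on the weights control the whole logarithmic part.

**Lemma 3.1.** *For each $j$ and $0<\varepsilon\le1/2$, one can compute a subspace $U_j\subseteq\mathbb R^n$ that contains $\mathbf 1$, has dimension $O(\min\{\sqrt{d\kappa/\varepsilon},\ d\kappa\ln(1/\varepsilon)\})$, and has the following property. If $w\ge0$ and $w-\mathbf 1\perp U_j$, then*
$$\Big|\sum_i(w_i-1)\ln u_{ij}\Big|\le\varepsilon n\qquad\text{for all }\theta\in\Theta_\uparrow.$$

**Theorem 3.2.** *Let $0<\varepsilon\le1/2$. In deterministic polynomial time one can compute nonnegative weights with sum $n$ that satisfy either chosen guarantee on all of $\Theta_\uparrow$:*

(a) *$|f^w-f|\le\varepsilon(F_1+nJ)$, using $O(Jd/\varepsilon^2+J\sqrt{d\kappa/\varepsilon})$ observations;*

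(b) *$|f^w-f|\le\varepsilon nJ$, using $O(J^2d^2+Jd\kappa\ln(1/\varepsilon))$ observations.*

*In both cases $w$ is a $2\varepsilon$-coreset on $\Theta_\uparrow\cap D(0,c)$ for all $c$ simultaneously. If $f^*=\inf_{\Theta_\uparrow}f$ is finite, then*
$$|f^w-f|\le2\varepsilon\,(f-f^*+nJ)\qquad\text{on }\Theta_\uparrow.$$
*If also $\varepsilon\le1/4$, every minimizer $\hat\theta$ of $f^w$ over $\Theta_\uparrow$ satisfies $f(\hat\theta)\le f^*+8\varepsilon nJ$.*

Taking $\varepsilon=\xi/(nJ)$ in (b) is of statistical interest. Then $O(J^2d^2+Jd\kappa\ln(nJ/\xi))$ observations preserve the total log-likelihood within $\xi$. All likelihood ratios, and the posterior density under any prior on $\Theta_\uparrow$ with a proper posterior, are thus preserved within a factor $e^{\pm2\xi}$.

The proof of Lemma 2.8 also applies to guarantees (a) and (b). So for $J\ge8$, the size in (a) is optimal when $\varepsilon^{-2}\le Jd$ and $\kappa\le d/\varepsilon^3$. The size in (b) is optimal when $\varepsilon^{-2}\ge Jd$ and $\kappa\ln(1/\varepsilon)\le Jd$.

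## 4 DISCUSSION AND EXTENSIONS

**The convex hull.** In Ding et al., the hull also describes the feasible region $D(\eta)$ to the optimizer. Theorem 2.6 approximates the loss but does not describe its domain. For arbitrary features, the constraints must still be supplied separately. In Theorem 3.2 they are independent of the data, so the coreset alone suffices for fitting.

**Leverage score sampling.** Lemma 2.3 also covers independent draws from an equal mixture of the uniform and leverage score distributions. For these, (P1) follows from the matrix Chernoff bound (Tropp, 2012). Theorem 2.6 therefore holds for this simpler sampler with $Jd$ replaced by $Jd\ln(Jd/\delta)$.

**Open cases.** We have not determined the optimal size for arbitrary features when $d$ is below $L\ln L/\varepsilon^2$. The optimal dependence on $\kappa$ in Theorem 3.2 is also open.

## 5 SUMMARY AND CONCLUSION

In high dimension, the squared part of an MCTM costs $\Theta(Jd/\varepsilon^2)$ observations and the logarithmic part costs $\Theta(dL\ln L/\varepsilon^2)$. One adaptive sample attains both bounds. For monotone Bernstein polynomials, the logarithmic part reduces to a few linear equations. This removes the margin and the likelihood bound, and it permits a logarithmic dependence on the accuracy.

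## A THEORETICAL RESULTS

### A.1 Preliminaries

**Proof of Lemma 2.1.** We drop the indices $i,j$.

(a) The hypothesis says that $tu\,e^{-t^2z^2/2}\le c$ for all $t>0$. Since $u>0$, this forces $z\ne0$. Taking $t=1/|z|$ gives $u\le\gamma|z|$. Conversely, $u\le\gamma|z|$ implies the hypothesis, because this $t$ maximizes the left side.

(b) We have $\ln_+(u/\gamma)\le\ln_+|z|\le z^2/4$. Therefore
$$\ell\ge\tfrac12+\tfrac14z^2+\ln_+(\gamma/u).\tag{1}$$
Summing gives both claims.

(c) Add $\eta$ to the first coordinate of every $\vartheta_j$. Each $u$ grows by $\eta$, and each $z$ moves by at most $\varepsilon$. So $\ell$ grows by at most $\varepsilon|z|+\varepsilon^2/2\le\varepsilon(1+z^2/2)$, which is at most $2\varepsilon\ell$ by (1). ∎

### A.2 Squared Part

**Proof of Lemma 2.2.** Fix a round and condition on the past. Let $R=R(X)$, with minimizer $s$. The first-order condition is $4T\operatorname{tr}R^2=1$. By Cauchy–Schwarz,
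$$\operatorname{tr}R\le\sqrt{r/(4T)}\le1/8.$$
Let $\Delta=v_iv_i^T/p_i-I$ be the update, and put $E=R^{1/2}\Delta R^{1/2}$. We have $\mathbb E\Delta=0$ and $v_i^TRv_i/p_i\le4\operatorname{tr}R\le1/2$.

Thus $E$ is a difference of two positive semidefinite matrices of norm at most $1/2$, and so $\|E\|\le1/2$. It follows that $s>\lambda_{\max}(X+\Delta)$ and $(I-E)^{-1}\preceq I+E+2E^2$. Hence
$$\operatorname{tr}(sI-X-\Delta)^{-1}=\operatorname{tr}\big(R(I-E)^{-1}\big)\le\operatorname{tr}R+\operatorname{tr}(R^2\Delta)+2\operatorname{tr}(R^2\Delta R\Delta).$$
Moreover,
$$\mathbb E[\Delta R\Delta]=\sum_i\frac{v_i^TRv_i}{p_i}v_iv_i^T-R\preceq4(\operatorname{tr}R)I.$$
Using the same $s$ in the definition of $\Psi(X+\Delta)$, we obtain
$$\mathbb E\Psi(X+\Delta)-\Psi(X)\le4T\cdot8\operatorname{tr}R^2\operatorname{tr}R=8\operatorname{tr}R\le4\sqrt{r/T}.$$
The same computation applies to $-X$, $-\Delta$ and $R_-$.

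Since $\Psi(0)=4\sqrt{Tr}$, the final matrix satisfies $\mathbb E\Psi(\pm X)\le8\sqrt{Tr}$. As $\Psi\ge\lambda_{\max}$, this gives
$$\mathbb E[\lambda_{\max}(X)-\lambda_{\min}(X)]\le16\sqrt{Tr}.$$

Because $b_i$ has a constant coordinate, some unit vector $x$ has $\langle x,v_i\rangle=n^{-1/2}$ for all $i$. Then $x^TXx$ is a martingale with increments $1/(np_i)-1\in[-1,1]$, so $\mathbb E|x^TXx|\le\sqrt T$ at the end. This quantity lies between the extreme eigenvalues of $X$. Therefore $\mathbb E\|X\|\le17\sqrt{Tr}$.

Finally, $X/T=\sum_iw_iv_iv_i^T-I$. Markov's inequality gives $\|X/T\|\le\varepsilon$, which is (P1), with probability at least $1/2$. ∎

### A.3 Logarithmic Parts

**Proof of Lemma 2.3.** Let $i_t$ be the $t$-th draw and $p^{(t)}$ its conditional distribution. Put $\pi_t=1/(2np^{(t)}_{i_t})\le1$. Using fresh randomness that the sampler does not see, set $Y_t=i_t$ with probability $\pi_t$, and $Y_t=\bot$ otherwise.

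Given all earlier draws and coins, $Y_t=i$ has probability exactly $1/(2n)$ for each $i\in[n]$. Hence $Y_1,\dots,Y_T$ are independent and identically distributed. Define
$$\tilde w(H)=\frac{2n}T\,|\{t:Y_t\in H\}|.$$
Apply Theorem B.1 to each $\mathcal H_j$ with $\xi=\varepsilon/2$, $\nu=1/(2L)$ and failure probability $\delta/(2J)$. With probability at least $1-\delta/2$,
$$\big|\tilde w(H)-|H|\big|\le\tfrac\varepsilon2(|H|+n/L)\qquad\text{for all }H\in\textstyle\bigcup_j\mathcal H_j.\tag{2}$$

We transfer this to $w$ in the manner of the classical ghost-sample argument. Fix a sequence $i_1,\dots,i_T$ for which (P2) fails. Choose $H$ with
$$x:=\big|w(H)-|H|\big|>\varepsilon(|H|+n/L).$$
Then $w(H)\le|H|+x\le2x/\varepsilon$. Given the sequence, the coins are independent. So $\tilde w(H)$ has conditional mean $w(H)$ and conditional variance at most $2nw(H)/T$. By Chebyshev's inequality,
$$\Pr\big[|\tilde w(H)-w(H)|\ge x/2\ \big|\ i_1,\dots,i_T\big]\le\frac{16n}{T\varepsilon x}\le\frac{16L}{T\varepsilon^2}\le\frac12.$$
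Outside this event, (2) fails. Thus $\Pr[\text{(P2) fails}]\le2\Pr[\text{(2) fails}]\le\delta$. ∎

**Proof of Lemma 2.4.** Fix $j$ and let $H_s=\{i:u_{ij}>\gamma e^s\}\in\mathcal H_j$. Coordinate $j$ contributes $\int_0^\infty|H_s|\,ds$ to $F_2$ and $\int_0^\infty w(H_s)\,ds$ to $F_2^w$. By (P2), the ranges $s\le L$ cause an error of at most $\varepsilon(F_2+nJ)$, summed over $j$.

For $s\ge0$ and $i\in H_s$, the definition of $D(\eta,c)$ gives $|z_{ij}|>e^s$. By (P1), both $|H_s|$ and $w(H_s)$ therefore lie in $[0,\,2e^{-2s}\sum_iz_{ij}^2]$. The ranges $s>L$ thus cause a total error of at most
$$2e^{-2L}F_1\le2e^{-2}\eta^2F_1\le\eta F_1/7.\qquad∎$$

**Proof of Lemma 2.5.** Let $H_s=\{i:u_{ij}<\gamma e^{-s}\}\in\mathcal H_j$. This set is empty for $s\ge L$, since $u_{ij}>\eta$. Coordinate $j$ contributes $\int_0^L|H_s|\,ds$ to $F_3$ and $\int_0^Lw(H_s)\,ds$ to $F_3^w$. Integrate (P2) and sum over $j$. ∎

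### A.4 Main Result

**Proof of Theorem 2.6.** Put $\varepsilon'=\varepsilon/12$. Choose $T$ to satisfy Lemmas 2.2 and 2.3 with parameters $\varepsilon'$ and $\delta/2$. Since $L\ln J\le J+L\ln L$, this $T$ has the claimed order.

Repeat Algorithm 1 until (P1) holds with $\varepsilon'$, which can be checked. The expected number of runs is at most two. Conditioning on (P1) at most doubles the failure probability of (P2). So both properties hold with probability at least $1-\delta$.

In that case, Lemmas 2.4, 2.5 and 2.1(b) give, on $D(\eta,c)$,
$$|F^w-F|\le\varepsilon'\big(F_1+F_2+F_3+\tfrac52nJ\big)+\tfrac{\eta}7F_1\le\big(5\varepsilon'+\tfrac27\varepsilon\big)F\le\tfrac34\varepsilon F.$$
Finally, divide the weights by $\sum_iw_i/n\in[1-\varepsilon',1+\varepsilon']$. They now sum to $n$, and the relative error is at most $(\frac34\varepsilon+\varepsilon')/(1-\varepsilon')\le\varepsilon$. ∎

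**Proof of Corollary 2.7.** The domain shrinks as $\eta$ grows, so we may take $\eta=\varepsilon/(2J\ln(ec))$. Then $L=\ln(1/\varepsilon)+O(\ln(2cJ))$.

*Case 1: $\varepsilon>(JdL)^{-Cd}$.* Here $L\le Cd\ln L+O(d\ln(2cdJ))$. Using $\ln L\le L/(2Cd)+\ln(2Cd)$, we get $L=O(d\ln(2cdJ))$. Hence $L\ln L=O(d\ln^2(2cdJ))$, and Theorem 2.6 applies.

*Case 2: $\varepsilon\le(JdL)^{-Cd}$.* We show that $k=\lceil Jd/\varepsilon^2\rceil$ observations suffice. We follow the discrepancy construction of Matoušek et al. (1993), with exact moment constraints added. Put $V=d+1$. For large $C$ we have $k\ge200(Jd+1)^2$.

Start with $w=\mathbf 1$. Suppose $w$ has sum $n$ and support size $N>k$. Let $S$ consist of its $N'=\lceil N/2\rceil$ lightest support points. Each has weight at most $2n/N$.

By Theorem B.2, the restriction of $\mathcal H_j$ to $S$ has a cover of at most $N'/(100J)$ sets with Hamming radius $\rho N'$, where $\rho=O((J/N)^{1/V})$. If $\rho>1$, a single set is such a cover. Let $\bar H$ be a cover set nearest to $H\cap S$. Apply Theorem B.3 on $\mathbb R^S$ to the following vectors:

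- with threshold $0$, the vectors $(w_i1_{i\in\bar H})_i$ for all cover sets, and $(w_i(b_ib_i^T)_{\alpha\beta})_i$ for all entries $\alpha,\beta$;
- with threshold $4\sqrt{\ln(J(N+1)^V)}$, the at most $J(N+1)^V$ vectors $(w_i(1_{i\in H}-1_{i\in\bar H}))_i$.

The sum in the hypothesis of Theorem B.3 is at most $N'/50+1\le N'/16$. Let $x$ be the resulting vector. After negating it if necessary, at least $N'/4$ of its entries equal $-1$.

Replace $w_i$ by $w_i(1+x_i)$ for $i\in S$. The support shrinks to at most $7N/8$. The matrix $\sum_iw_ib_ib_i^T$ is unchanged, and so is the total weight. Each $w(H)$ changes by at most
$$O\big(\sqrt{d\ln N}\big)\cdot\frac{2n}N\sqrt{\rho N}=O\Big(n\sqrt{\tfrac{d\ln N}N}\,\big(\tfrac JN\big)^{1/(2V)}\Big).$$

Iterate until the support has size at most $k$. The support sizes decrease geometrically, so these changes sum to $O(n\varepsilon^{1+1/V}\sqrt{\ln k})$. We have $\ln k\le4JdL$, $\varepsilon^{1/V}\le(JdL)^{-C/2}$ and $JdL>3/2$. For large $C$, the sum is therefore at most $\varepsilon n/(12L)$.

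Thus (P1) and (P2) hold with $\varepsilon/12$, and we conclude as in Theorem 2.6. ∎

### A.5 Lower Bounds

Both bounds rest on one combinatorial lemma. For a nonnegative array $w$ indexed by $[r]\times[q]\times[M]$, define
$$\operatorname{disc}(w)=\max_{\xi\in\{\pm1\}^{q\times M}}\ \sum_{k=1}^r\max_{s\in[q]}\Big|\sum_{l=1}^M(w_{ksl}-1)\xi_{sl}\Big|.$$

**Lemma A.1.** *There is an absolute constant $c_0>0$ with the following property. If $\ln(2q)\le m\le M/16$ and $w$ has at most $rqm$ nonzero entries, then*
$$\operatorname{disc}(w)\ge c_0\,rM\sqrt{\ln(2q)/m}.$$

**Proof.** Call $k$ a *block* and $(k,s)$ a *cell*. A cell is *light* if $\sum_lw_{ksl}<M/2$. If at least $r/4$ blocks contain a light cell, then $\xi\equiv1$ gives $\operatorname{disc}(w)\ge rM/8$, which suffices.

Otherwise, at least $r/4$ blocks have no light cell and at most $2qm$ nonzero entries. Fix such a block. At least $q/2$ of its cells have at most $4m\le M/4$ nonzero entries. Fix such a cell, let $S$ be its support, and put $x_l=w_{ksl}-1$. Then
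$$\|x_S\|_1\ge M/2-M/4=M/4.$$

We use a grouping argument of Montgomery-Smith (1990). Let $\nu=\max\{1,\lfloor\log_{11}q\rfloor\}$. Then $\ln(2q)/6\le\nu\le2m$ and $11^\nu\le11q$. Split $S$ into $\nu$ groups, possibly empty, each of size at most $4m/\nu+1\le6m/\nu$.

Choose $\xi$ uniformly at random. For a group $G$, the sum $Z=\sum_{l\in G}x_l\xi_{sl}$ is symmetric and satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives
$$\Pr[Z\ge\|x_G\|_2/2]\ge3/32>1/11.$$
The sum over $l\notin S$ is nonnegative with probability at least $1/2$. All these events are independent. So with probability at least $1/(22q)$,
$$\sum_lx_l\xi_{sl}\ge\frac12\sum_G\|x_G\|_2\ge\frac12\|x_S\|_1\sqrt{\frac\nu{6m}}\ge\frac M{48}\sqrt{\frac{\ln(2q)}m}.$$

Different cells of a block use disjoint entries of $\xi$. Hence some cell of the block attains this bound with probability at least $1-e^{-1/44}$. Summing expectations over the $r/4$ blocks proves the lemma. ∎

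**Proof of Lemma 2.8.** *The dataset.* Put $K=\lfloor J/8\rfloor$ and $r=M=K(d-1)$. Identify $[r]$ with $[K]\times[d-1]$, and fix distinct points $x_0,\dots,x_{d-1}\in[1/4,3/4]$.

There is one observation for each $(k,l)\in[r]^2$, where $k=(k_1,k_2)$ and $l=(l_1,l_2)$. Its first $4K$ coordinates form $2K$ consecutive pairs. Both coordinates of pair $k_1$ equal $x_{k_2}$, and both coordinates of pair $K+l_1$ equal $x_{l_2}$. All other coordinates equal $x_0$.

*The parameters.* Fix $\alpha,\xi\in\{\pm1\}^r$ and a coordinate $j>4K$. By interpolation, there are polynomials $Q_1,\dots,Q_{2K}$ of degree below $d$ that vanish at $x_0$ and satisfy $Q_{k_1}(x_{k_2})=\alpha_k$ and $Q_{K+l_1}(x_{l_2})=\xi_l$.

Give the first coordinate of pair $\mu$ the transformation $1+y+\tau Q_\mu(y)$. Give every other coordinate the transformation $1+y$. For small $\tau>0$, all Bernstein coefficients are strictly increasing and all derivatives lie in $(1/2,3/2)$.

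Set $\lambda_{j,2\mu-1}=t/\tau$ and $\lambda_{j,2\mu}=-t/\tau$ for $\mu\le2K$, and let all other off-diagonal entries be zero. Then
$$z_{(k,l),j}=1+x_0+t(\alpha_k+\xi_l),$$
and no other part of the loss depends on $t$. For small $\tau$ and $t\ge2$, every term has $|z|\ge1$, so $\eta<u\le\gamma|z|$. The parameter thus lies in $\Theta_\uparrow\cap D(\eta,c)$.

*The bound.* Write $w_{kl}$ for the weights of the terms in coordinate $j$. Divide the coreset inequality, or guarantee (a) or (b) of Theorem 3.2, by $t^2/2$ and let $t\to\infty$. This gives
$$\Big|\sum_{k,l}(w_{kl}-1)(\alpha_k+\xi_l)^2\Big|\le\varepsilon\sum_{k,l}(\alpha_k+\xi_l)^2.$$
Combining the inequalities for $\xi$ and $-\xi$ yields $|\sum_{k,l}(w_{kl}-1)\alpha_k\xi_l|\le\varepsilon rM$. In other words, $\operatorname{disc}(w)\le\varepsilon rM$ with $q=1$.

Let $m=\min\{c_0^2/(2\varepsilon^2),M/16\}$. If $m\ge\ln2$, Lemma A.1 forces more than $rm$ nonzero weights. If $m<\ln2$, take $\xi\equiv1$. This shows that at most $\varepsilon r$ blocks are empty, so at least $r/2\ge rm/2$ weights are nonzero. Summing over the at least $J/2$ coordinates $j>4K$ proves the claim. ∎

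**Proof of Lemma 2.9.** Since $\eta\le1/C$, we may assume that $L$ exceeds any fixed constant.

*The dataset.* Put $q=\lceil L\rceil$, $M=\lceil\ln(2q)/\varepsilon^2\rceil$ and $r=\lfloor d/8\rfloor$. Then $3+3r+qM\le d$. The observations are $i=(k,s,l)\in[r]\times[q]\times[M]$, so $n=rqM$. With $\phi_s=2\pi s/q$, set for every $j$
$$a_{ij}=(1,1,0,\dots,0),\qquad a'_{ij}=\big(1,0,1,\ e_k\otimes(1,\cos\phi_s,\sin\phi_s),\ e_{(s,l)},\ 0,\dots,0\big).$$

*The parameters.* For $A\subseteq[r]$, $\sigma\in[q]^r$ and $B\subseteq[q]\times[M]$, define
$$v(k,s,l)=\frac14\Big(1_{k\notin A}+1_{k\in A}\sin^2\frac{\pi(s-\sigma_k)}q+1_{(s,l)\notin B}\Big)\in[0,\tfrac12].$$
The squared sine equals $(1-\cos(\phi_s-\phi_{\sigma_k}))/2$. So $v$ is a linear form in $a'_{ij}$ that does not use the first two coordinates. Its zero set is
$$Z(A,\sigma,B)=\{(k,s,l):k\in A,\ s=\sigma_k,\ (s,l)\in B\}.$$
Off this set, $v\ge\frac14\sin^2(\pi/q)\ge q^{-2}$.

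Choose such a function $v_j$, with zero set $Z_j$, separately for each $j$. Let $\rho=2\eta/c=2e^{1-L}$ and $\tau=\sqrt\rho$. For each $t\in\{0,1,2,3\}$, take $\lambda=I$ and choose $\vartheta$ so that
$$z_{ij}=1,\qquad u_{ij}=c\,(v_j(i)+\rho+t\tau).$$
Then $\eta<u_{ij}\le c$, so the parameter lies in $D(\eta,c)$. Its loss terms are
$$\ell_{ij}=\tfrac32-\ln(v_j(i)+\rho+t\tau)\ge\tfrac32.$$

*These parameters have small loss.* The observations with $s=\sigma_k$ form a $1/q$ fraction, and for them $-\ln(v+\rho+t\tau)\le L$. For the others, $v\ge\frac14\sin^2(\pi(s-\sigma_k)/q)$. The identity $\prod_{s=1}^{q-1}2\sin(\pi s/q)=q$ shows that they add at most $\ln16$ to the average loss. Thus
$$F\le(\tfrac32+1+\ln16)\,nJ\le6nJ.$$
Since $\ell_{ij}\ge3/2$, every $\varepsilon$-coreset has $\sum_{i,j}w_{ij}\le6nJ$.

*Isolating the zero sets.* Combine the four parameters with coefficients $1,-3,3,-1$. Each loss term becomes $G(v_j(i))$, where $G(v)$ is the third forward difference of $\ln$ at $v+\rho$ with step $\tau$. The four coreset inequalities give
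$$\Big|\sum_{i,j}(w_{ij}-1)\,G(v_j(i))\Big|\le48\varepsilon nJ.$$
For $v\ge q^{-2}$ and large $L$, the mean value theorem for differences gives
$$0\le G(v)\le2\tau^3q^6\le\rho/2\le\varepsilon.$$
On the other hand,
$$G(0)=\ln\frac{(\rho+3\tau)(\rho+\tau)^3}{\rho(\rho+2\tau)^3}\ge\ln\frac{3\tau}{8\rho}\ge\frac L3.$$
The terms off the zero sets therefore contribute at most $7\varepsilon nJ$ in absolute value. Using $n/L\le2rM$, we obtain
$$\Big|\sum_j\sum_{i\in Z_j}(w_{ij}-1)\Big|\le\frac{165\,\varepsilon nJ}L\le330\,\varepsilon rMJ.\tag{3}$$

*Counting.* For each $j$, choose $\sigma$ and signs $\alpha_k,\xi_{sl}$ such that
$$\operatorname{disc}(w_{\cdot j})=\sum_{k,l}\alpha_k\,\xi_{\sigma_kl}\,\big(w_{(k,\sigma_k,l),j}-1\big).$$
Split this sum into four parts according to the signs of $\alpha$ and $\xi$. Up to a sign that does not depend on $j$, each part is a sum of $w_{ij}-1$ over a set $Z(A,\sigma,B)$. Four applications of (3) give
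$$\sum_j\operatorname{disc}(w_{\cdot j})\le1320\,\varepsilon rMJ.$$

Let $m=c_1\ln(2q)/\varepsilon^2$ for a small constant $c_1\le1/16$. For $\varepsilon^2\le c_1$ we have $\ln(2q)\le m\le M/16$. Suppose the coreset has at most $Jrqm/2$ terms. Then at least $J/2$ coordinates have at most $rqm$ terms each, and Lemma A.1 gives
$$\sum_j\operatorname{disc}(w_{\cdot j})\ge\frac{c_0}{2\sqrt{c_1}}\,\varepsilon rMJ.$$
This is a contradiction for small $c_1$. Hence there are more than $Jrqm/2=\Omega(JdL\ln L/\varepsilon^2)$ terms. ∎

### A.6 Bernstein Polynomials

**Proof of Lemma 3.1.** For $0<y<1$ and $t=\ln(y/(1-y))$, differentiation of $h_j$ gives
$$\ln h_j'(y)=(d-2)\ln(1-y)+\psi(t),\qquad\psi(t)=\ln\sum_{k=0}^{d-2}\beta_ke^{kt},$$
where $\beta_k=(d-1)\binom{d-2}k(\vartheta_{j,k+1}-\vartheta_{jk})>0$.

Put into $U_j$ the vector $\mathbf 1$ and the indicators of $y_{ij}=0$ and of $y_{ij}=1$. Also add the vector that equals $\ln(1-y_{ij})$ at interior points and zero elsewhere. It remains to control $\sum_i(w_i-1)\psi(t_i)$ over the interior points, where $t_i\in[-\kappa,\kappa]$. We give two constructions and use the smaller one.

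*Convexity.* The function $\psi$ is convex with $0\le\psi'\le d$. Let $s=\lceil2\sqrt{d\kappa/\varepsilon}\rceil$. If $s>n$, take $U_j=\mathbb R^n$.

Otherwise, sort the $t_i$ and cut them into at most $s$ consecutive groups of at most $2n/s$ points. Cut further at $s-1$ equally spaced values of $[-\kappa,\kappa]$. This gives at most $2s$ groups, each of width at most $2\kappa/s$. For each group $G$, add $(1_{i\in G})_i$ and $(t_i1_{i\in G})_i$ to $U_j$.

Let $\delta_G$ be the increase of $\psi'$ across $G$, so that $\sum_G\delta_G\le d$. On $G$, the function $\psi$ exceeds its tangent at the left endpoint by an amount in $[0,2\kappa\delta_G/s]$. The weights sum the tangent exactly, and $w(G)=|G|$. The total error is thus at most
$$\sum_G|G|\,\frac{2\kappa\delta_G}s\le\frac{4nd\kappa}{s^2}\le\varepsilon n.$$

*Analyticity.* Partition $[-\kappa,\kappa]$ into $O(d\kappa)$ intervals of radius at most $1/(4d)$. Let $t_0$ be the center of one of them. For complex $\zeta$ with $|\zeta|\le1/(2d)$, the ratio
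$$\sum_k\beta_ke^{k(t_0+\zeta)}\Big/\sum_k\beta_ke^{kt_0}$$
is a convex combination of the numbers $e^{k\zeta}$. It is therefore within $e^{1/2}-1<0.65$ of $1$.

So $\psi(t_0+\zeta)-\psi(t_0)$ is analytic on this disc and has modulus at most $2$, for all positive $\beta$. By Cauchy's estimate, the Taylor polynomial of degree $q$ approximates $\psi$ on the interval within $\sum_{l>q}2\cdot2^{-l}=2^{1-q}$.

Take $q=\lceil\log_2(4/\varepsilon)\rceil$. For every interval $I$ and every $0\le l\le q$, add $(t_i^l1_{t_i\in I})_i$ to $U_j$. The weights sum the Taylor polynomials exactly, so the error is at most $2^{1-q}\sum_i(w_i+1)\le\varepsilon n$. ∎

**Proof of Theorem 3.2.** Let $U=U_1+\dots+U_J$. If $w\ge0$ and $w-\mathbf 1\perp U$, then $\sum_iw_i=n$ and the logarithmic terms have total error at most $\varepsilon nJ$. It remains to treat $F_1$ under these equations.

(a) We use the iteration of Reis and Rothvoss (2020) and Lau et al. (2025). Start with $w=\mathbf 1$, and let $v_i\in\mathbb R^r$ be as in Section 2. While the support size $N$ exceeds $\max\{5\dim U,\ Cr/\varepsilon^2\}$, apply Theorem B.4 on the support to
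$$A_i=\tfrac12w_iv_iv_i^T,\qquad W=\{x:(w_ix_i)_i\perp U\}.$$
After negating $x$ if necessary, $\Omega(N)$ of its entries equal $-1$. Replace $w_i$ by $w_i(1+x_i)$.

This step preserves the equations and shrinks the support by a constant factor. It changes $\sum_iw_iv_iv_i^T$ by at most $32\sqrt{r/N}$ in norm. For large $C$, these changes sum to at most $\varepsilon$ at every stage. In particular, the hypothesis $\sum_iA_i\preceq I$ remains valid, and the final weights satisfy (P1).

(b) Also require $\sum_iw_ib_ib_i^T=\sum_ib_ib_i^T$, which gives $F_1^w=F_1$. There are at most $(Jd+1)^2+\dim U$ equations in total, and $\mathbf 1$ is a nonnegative solution. Carathéodory elimination finds a nonnegative solution whose support is no larger than the number of equations.

*Consequences.* The coreset property follows from Lemma 2.1(b). Since $\Theta_\uparrow$ is closed under rescaling $\vartheta$,
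$$f(\vartheta,\lambda)-f^*\ge f(\vartheta,\lambda)-f(\vartheta/\sqrt2,\lambda)=\tfrac12F_1-nJ\ln\sqrt2.$$
Hence $F_1+nJ\le2(f-f^*+nJ)$, which gives the displayed bound in the theorem. For a minimizer $\hat\theta$ of $f^w$, that bound implies
$$(1-2\varepsilon)\big(f(\hat\theta)-f^*+nJ\big)\le\inf_{\Theta_\uparrow}f^w-f^*+nJ\le(1+2\varepsilon)nJ.$$
For $\varepsilon\le1/4$, rearranging gives $f(\hat\theta)\le f^*+8\varepsilon nJ$. ∎

## B SAMPLING AND DISCREPANCY TOOLS

**Theorem B.1** (Li et al., 2001; see Har-Peled and Sharir, 2011). *Let $P$ be a distribution on a finite set, let $\mathcal H$ have VC dimension at most $V$, and let $0<\nu,\xi,\delta\le1/2$. Draw $T\ge C(V\ln(1/\nu)+\ln(1/\delta))/(\nu\xi^2)$ independent samples. With probability at least $1-\delta$, their empirical distribution $\hat P$ satisfies $|\hat P(H)-P(H)|\le\xi(P(H)+\nu)$ for all $H\in\mathcal H$.*

**Theorem B.2** (Sauer–Shelah lemma; Haussler, 1995). *A family of VC dimension at most $V$ on $N$ points has at most $(N+1)^V$ members. For $0<\rho\le1$, there are at most $(C/\rho)^V$ sets such that every member is within Hamming distance $\rho N$ of one of them.*

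**Theorem B.3** (Lovett and Meka, 2015, with the tolerance sent to zero). *Let $g_1,\dots,g_m\in\mathbb R^N$, and let the thresholds $t_1,\dots,t_m\ge0$ satisfy $\sum_ke^{-t_k^2/16}\le N/16$. Then some $x\in[-1,1]^N$ has at least $N/2$ entries in $\{\pm1\}$ and satisfies $|\langle x,g_k\rangle|\le t_k\|g_k\|_2$ for all $k$.*

**Theorem B.4** (Lau et al., 2025, Theorem 1.1). *Let $A_1,\dots,A_N$ be positive semidefinite $r\times r$ matrices with $\sum_iA_i\preceq I$. Let $W\subseteq\mathbb R^N$ be a subspace of dimension at least $4N/5$. A deterministic polynomial-time algorithm finds $x\in W\cap[-1,1]^N$ with $\Omega(N)$ entries in $\{\pm1\}$ and $\|\sum_ix_iA_i\|\le16\sqrt{r/N}$.*
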